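# Scores and Duels: Tight Limits on Recall for Equal-Size Sets in MinHashed Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Minner paper [1] improves recall on a MinHashed database by changing only the query side. It reports gains worth 10–30% more MinHash values. We determine, up to constant factors, how far such changes can go when the task is to pick the nearer of two stored sets.

We consider sets of equal size, with similarities bounded away from 0 and 1 and a small gap $\varepsilon$. Our lower bounds are worst-case over sets with a given Venn diagram, and assume that the sets are large compared with the sketch.

Suppose the two candidates differ by $\Theta(\varepsilon)$ inside the query and by $\Theta(1)$ outside it, in a sparse universe. Then the classical, Minner and maximum likelihood estimators have error exponent $O(\varepsilon^2)$. The best method that scores each sketch separately has exponent $\Theta(\varepsilon^2\log(1/\varepsilon))$. We find its leading constant, which is attained by weighting comparisons by inverse rank. The best method of any kind has exponent $\Theta(\varepsilon)$, attained by a parameter-free duel between sketches.

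Additional Key Words and Phrases: minhash, recall, lower bounds, error exponents, similarity search

## 1 INTRODUCTION

A MinHashed database [2] fixes $K$ independent, uniformly random permutations $h_i:U\to\{1,\dots,u\}$. It stores each set $Y\subseteq U$ as the ranks
$$r_i=\min h_i(Y),\qquad i=1,\dots,K.$$
The usual way to answer a query $X$ is to estimate its similarity with every stored set and sort by the estimates. The classical estimator counts the $i$ for which $r_i$ equals the query's own minimum $k_i=\min h_i(X)$.

The authors of [1] observed that the query need not be sketched. They derive a maximum likelihood estimator (MLE) with lower variance. They also give fast substitutes, including the Minner estimator, built from three sums:
$$C=\sum_i[r_i\in h_i(X)],\qquad M=\sum_i|\{x\in X:h_i(x)<r_i\}|,\qquad R=\sum_i r_i .$$
They fit the measured recall to $1-e^{-K/a}$ and find that $a$ improves by 11–29%.

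How much more is possible without touching the database? A variance bound does not answer this. All sketches use the same permutations, so their errors are correlated, and an error shared by two candidates does not affect their order. We therefore study the probability of a wrong order directly.

### 1.1 Results

Let $|X|=|Y_1|=|Y_2|=n$ and $u=\omega n$. Put $v_t=|X\cap Y_t|/n$, so that the Jaccard similarity of $X$ and $Y_t$ is $v_t/(2-v_t)$. Define
$$\varepsilon=v_1-v_2>0,\qquad \alpha=\frac{|(Y_1\triangle Y_2)\cap X|}{n},\qquad \gamma=\frac{|(Y_1\triangle Y_2)\setminus X|}{n}.$$
Both $\alpha$ and $\gamma$ lie in $[\varepsilon,2]$. The *profile* lists the sizes of the eight Venn cells, divided by $n$.

**Standing assumptions.** We fix $\beta>0$. We assume $\beta\le v_2<v_1\le1-\beta$, $\omega\ge4$, and that $\varepsilon$ is below a small constant $\varepsilon_0(\beta)$. Hidden constants depend only on $\beta$.

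A *decoder* receives $X$, the profile, the complete permutations, and the two sketches in unknown order. It must identify the sketch of $Y_1$. Its error is the worst case over sets with that profile.

A *score* is a decoder that applies one real function $f(X,h_1,\dots,h_K,\cdot)$ to each sketch and picks the larger value, breaking ties by a fair coin. The function is arbitrary and may be chosen at random. Every similarity estimator is a score.

For a class of decoders, let $\mathrm{err}(K)$ be the limit superior of its optimal error as $n\to\infty$, with $K$ and the profile fixed. The *exponent* of the class is
$$E=\liminf_{K\to\infty}-\tfrac1K\ln\mathrm{err}(K).$$
Thus $1/E$ plays the role of the constant $a$ in [1].

**Theorem 1.** *Under the standing assumptions:*

1. *The classical estimator has exponent $\Theta(\varepsilon^2/(\alpha+\gamma))$. The MLE of [1] has exponent $O(\varepsilon^2/(\alpha+\gamma))$. So does every score that is a function of $(C,M,R)$, including Minner with or without Newton steps.*
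2. *The class of all scores has exponent*
$$E_{\rm score}=\Theta\!\left(\frac{\varepsilon^2}{\gamma}\ln\Big(2+\frac\gamma\alpha\Big)+\frac{\varepsilon^2}{\alpha\omega}\right).$$
3. *The class of all decoders has exponent*
$$E_{\rm all}=\Theta\!\left(\frac{\varepsilon^2}{\alpha}+\frac{\varepsilon^2}{\gamma}\right).$$

*In parts 2 and 3, for every $\delta\le1/10$, the least $K$ with $\mathrm{err}(K)\le\delta$ is $\Theta(\ln(1/\delta)/E)$.*

**Theorem 2.** *Under the standing assumptions, if $\gamma/\alpha\to\infty$ and $\omega\ge\gamma/\alpha$, then*
$$E_{\rm score}=(1+o(1))\,\frac{\varepsilon^2\ln(\gamma/\alpha)}{2v_2(1-v_2)\,\gamma}.$$

The decoders attaining these bounds work for every $n$, run in time $O(K)$, and use only the MinHash of the query. In parts 2 and 3 an unsketched query is therefore worth at most a constant factor. In Theorem 2 it is worth nothing to first order.

#### 1.1.1 Three means

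Suppose $\alpha\le\gamma$ and $\omega\ge\gamma/\alpha$. Up to constants, $\varepsilon^2/E$ is then the *arithmetic* mean of $\alpha$ and $\gamma$ for the classical estimator. It is their *logarithmic* mean for the best score, and their *harmonic* mean for the best decoder.

The means are far apart when candidates share common tokens and differ in rare ones. For example, let both candidates contain the same half of $X$, let $Y_1$ contain $\varepsilon n$ further elements of $X$, and fill both up with private elements. Then $\alpha=\varepsilon$ and $\gamma=1-\varepsilon$. For $\omega\ge1/\varepsilon$ we get:

| Method | Exponent |
|---|---|
| Classical, Minner, MLE | $O(\varepsilon^2)$ |
| Best score | $(2+o(1))\,\varepsilon^2\ln(1/\varepsilon)$ |
| Best decoder | $\Theta(\varepsilon)$ |

So the constant $a$ can be improved by an unbounded factor. Here, however, no similarity estimator can gain more than a logarithm. That lower bound is the main technical part of the paper.

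## 2 BACKGROUND AND RELATED WORK

### 2.1 Estimators for MinHash

Li and König [10] improved the classical estimator by distinguishing the outcomes $r_i<k_i$, $r_i=k_i$ and $r_i>k_i$. Our scores reweight these same three outcomes. Cohen, Katzir and Yehezkel [4] and Ertl [6] give likelihood estimators for two sketched sets. Kang, Hood and Wong [9] recently reduced the variance of the estimators of [1] using circulant permutations, which changes the stored data. Pagh, Stöckel and Woodruff [13] bound the variance of any summary of a given size.

These works concern the accuracy of a single estimate. We know of no earlier lower bound on ranking from MinHash sketches that covers arbitrary scores, or that separates scores from general decoders.

### 2.2 Paired comparisons and cycles

Shared randomness is known to help comparisons, both in simulation [12] and in coordinated sampling [3]. Like McNemar's test [11], our duel uses only the observations on which the candidates disagree. Glynn and Juneja [7] study selection through its error exponent.

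Our lower bound starts from the fact that real numbers cannot decrease all the way around a cycle, as in the voting paradox [15]. Splitting comparison data into a part explained by scores and a cyclic part is the idea behind HodgeRank [8]. The change of measure is that of Stein's lemma [5]. The new step is to show that the law of two MinHash values is close to a mixture of short cycles, and to find how close.

## 3 THE DECODERS

We write $[P]$ for the indicator of $P$, and $y=\omega-1$. Split $\alpha=\alpha_1+\alpha_2$ and $\gamma=\gamma_1+\gamma_2$, where subscript $t$ counts the elements belonging to $Y_t$. Since the sizes are equal,
$$\alpha_1-\alpha_2=\varepsilon=\gamma_2-\gamma_1 .$$

**Lemma 1.** *Let $d_1,\dots,d_K$ be independent copies of $d$, where $\mathbb E d\ge a>0$, $\mathbb E d^2\le b$ and $|d|\le2b/a$. Then $\Pr[\sum_i d_i\le0]\le e^{-Ka^2/(4b)}$.*

*Proof.* Take $\lambda=a/(2b)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb Ee^{-\lambda d}\le1-a^2/(4b)$. Apply Markov's inequality. □

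### 3.1 The Rank-Weighted Score

Suppose the first element of $X$ has rank $m+1$. Each sketch reveals whether its set contains that element, unless the set has an earlier element. The chance that this happens to exactly one candidate is at most $m\gamma/y$. Small ranks thus give cleaner comparisons, and we weight them accordingly.

**Definition 1 (Rank-weighted score).** *Choose $\theta\in[0,v_2]$, $\eta\in(0,1/2]$ and $V\ge\max_t\mathbb E_{x\in X}([x\in Y_t]-\theta)^2$. Define*
$$w(m)=\frac{[m\le\eta y]}{\alpha+V\gamma m/y},\qquad T=\sum_{i=1}^Kw(k_i-1)\big([r_i=k_i]-\theta\,[r_i\ge k_i]\big).$$

**Proposition 1.** *For every $n$, some score has error at most*
$$\exp\Big(-\Omega\Big(K\varepsilon^2\Big(\frac{\ln(2+\gamma/\alpha)}\gamma+\frac1{\alpha\omega}\Big)\Big)\Big).$$
*In the regime of Theorem 2, the rank-weighted score attains the exponent stated there.*

*Proof.* Consider one permutation. Let the first element of $X$ have rank $m+1$, let $d$ be the contribution to $T(Y_1)-T(Y_2)$, and let $W=\mathbb Ew(m)$.

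Given $m$, that element is uniform in $X$ and independent of the $m$ earlier elements, which are a uniform sample from $U\setminus X$. Let $s_t$ be the probability that the earlier elements avoid $Y_t$. Since $|Y_1\setminus X|<|Y_2\setminus X|$, we have $s_1\ge s_2$. Also $s_1\ge1-m/y$. Hence
$$\mathbb E[d\mid m]=w(m)\big(s_1(v_1-\theta)-s_2(v_2-\theta)\big)\ge(1-\eta)\,\varepsilon\, w(m).$$

If the earlier elements avoid both sets, the second moment of $d$ is $\alpha w(m)^2$. They avoid exactly one set with probability at most $m\gamma/y$, and then the second moment is at most $Vw(m)^2$. Otherwise $d=0$. Therefore
$$\mathbb Ed\ge(1-\eta)\varepsilon W,\qquad \mathbb E[d^2\mid m]\le w(m),\qquad |d|\le w(m)\le1/\alpha. \tag{1}$$

By a union bound, each value of $m$ has probability between $(1-m/\omega)/\omega$ and $1/\omega$. Keeping only $m=0$, or comparing the sum with an integral, gives
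$$W\ge\frac{1-\eta}{\omega}\max\Big\{\frac1\alpha,\ \frac y{V\gamma}\ln\Big(1+\frac{\eta V\gamma}\alpha\Big)\Big\}. \tag{2}$$

If $\gamma\ge\alpha$, take $\theta=0$, $V=1$ and $\eta=1/2$. Lemma 1 bounds the error by $e^{-K\varepsilon^2W/16}$, and (2) gives the first claim.

If $\gamma<\alpha$, we need only exponent $\Omega(\varepsilon^2/\gamma)$. Use the score $-\sum_i[r_i<k_i]$. For $Y_t$ we have $\Pr[r_i<k_i]=(1-v_t)/(2-v_t)$, so the mean difference is at least $\varepsilon/4$. The difference is nonzero only if the first element of $X\cup Y_1\cup Y_2$ lies in $(Y_1\triangle Y_2)\setminus X$, which has probability at most $\gamma$. Lemma 1 applies.

For the last claim, take $\theta=v_2$ and $V=v_2(1-v_2)+\varepsilon$. Note that $\varepsilon\le\alpha\to0$ and $y/\omega\to1$. Since $\varepsilon w\le1$, we have $e^{\varepsilon w}\le1+2\varepsilon w$. Taylor's theorem and (1) give
$$\mathbb Ee^{-\varepsilon d}\le1-\varepsilon\,\mathbb Ed+\tfrac{\varepsilon^2}2\mathbb E[d^2e^{\varepsilon w}]\le1-(\tfrac12-\eta)\varepsilon^2W+\varepsilon^3\,\mathbb Ew^2 .$$
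As $\omega\ge\gamma/\alpha$,
$$\mathbb Ew^2\le\frac1\omega\Big(\frac1{\alpha^2}+\frac y{\alpha V\gamma}\Big)=O\Big(\frac1{\alpha\gamma}\Big).$$
The last term above is therefore $O(\varepsilon^2/\gamma)$. Insert (2), let $\gamma/\alpha\to\infty$, and then let $\eta\to0$. □

### 3.2 The Duel

A decoder that sees both sketches can discard the unfair comparisons.

**Definition 2 (Duel).** *For sketches $r$ and $r'$, let*
$$A=\sum_i[r_i=k_i<r_i'],\qquad G=\sum_i[r_i<\min\{k_i,r'_i\}].$$
*Define $A'$ and $G'$ by exchanging $r$ and $r'$. The sketch $r$ wins if $\sqrt A-\sqrt G>\sqrt{A'}-\sqrt{G'}$, and $r'$ wins if the reverse holds. Ties are broken arbitrarily.*

**Proposition 2.** *For any three sets of equal size with $\varepsilon>0$, the duel has error at most*
$$4\exp\Big(-\frac{K\varepsilon^2}{96}\Big(\frac1\alpha+\frac1\gamma\Big)\Big).$$

*Proof.* Let $r$ belong to $Y_1$, and put $z=|X\cup Y_1\cup Y_2|/n\le3$. The counts $A,A',G,G'$ are binomial with success probabilities $\alpha_1/z,\alpha_2/z,\gamma_1/z,\gamma_2/z$. At their means, $r$ wins by $\Delta\sqrt K$, where
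$$\Delta=\frac{\sqrt{\alpha_1}-\sqrt{\alpha_2}+\sqrt{\gamma_2}-\sqrt{\gamma_1}}{\sqrt z}\ge\frac\varepsilon{\sqrt6}\Big(\frac1{\sqrt\alpha}+\frac1{\sqrt\gamma}\Big).$$
An error requires the square root of one of the four frequencies to move by $\Delta/4$ in the harmful direction. Binary relative entropy satisfies $\mathrm{kl}(q\|p)\ge(\sqrt q-\sqrt p)^2$. Chernoff's bound thus gives probability at most $e^{-K\Delta^2/16}$ for each count. □

## 4 LOWER BOUNDS

### 4.1 The Likelihood of Two Sketches

For large $n$, one permutation is described by the following *limit model*. Each position $1,2,\dots$ is independently *inside* the query with probability $1/\omega$, and *outside* otherwise. Call this sequence $\sigma$.

Given $\sigma$, each position $m$ independently gets a label in $\{00,10,01,11\}$, recording membership in $Y_1$ and $Y_2$. The label probabilities $p_m^{00},\dots,p_m^{11}$ are the corresponding fractions of $X$ or of $U\setminus X$. Writing $q^t_m$ for the probability of membership in $Y_t$, we have:

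| Position | $p^{10}_m$ | $p^{01}_m$ | $q_m^t$ |
|---|---|---|---|
| inside | $\alpha_1$ | $\alpha_2$ | $v_t$ |
| outside | $\gamma_1/y$ | $\gamma_2/y$ | $(1-v_t)/y$ |

The rank $\rho_t$ is the first position belonging to $Y_t$. The model has $K$ independent copies of $(\sigma,\rho_1,\rho_2)$. A decoder sees all the sequences $\sigma$, and the two rank vectors in random order.

**Lemma 2.** *For all decoders, for scores, and for functions of $(C,M,R)$, the quantity $\mathrm{err}(K)$ is at least the optimal error of the same class in the limit model.*

*Proof.* Fix $X$ and draw $(Y_1,Y_2)$ uniformly among pairs with the given profile. Fix $m$ and let $n\to\infty$. With probability $1-o(1)$, the first $m$ elements of the $K$ permutations are all distinct. Their inside/outside pattern converges to that of the model. Conditional on the complete permutations, their labels are drawn without replacement from $X$ and from $U\setminus X$, so these converge to independent labels.

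A decoder in the limit model can therefore draw permutations uniformly subject to the first $m$ entries of each $\sigma$, and run a finite decoder on them. This turns scores into scores. A function of $(C,M,R)$ can be applied directly. The error grows by at most $o(1)+2K(1-1/\omega)^m$, where the second term bounds the chance that some rank exceeds $m$. Let $m\to\infty$. □

Given $\sigma$, put
$$S_k=\prod_{m<k}p^{00}_m,\qquad Q_t(k,l)=q^t_l\prod_{k<m<l}(1-q^t_m)\quad(k<l).$$
The conditional law $\pi$ of $(\rho_1,\rho_2)$ is, for $k<l$,
$$\pi(k,k)=S_kp_k^{11},\qquad \pi(k,l)=S_kp^{10}_kQ_2(k,l),\qquad \pi(l,k)=S_kp_k^{01}Q_1(k,l). \tag{3}$$
Since $\mathbb ES_k\le(1-1/\omega)^{k-1}$ and $S_k$ is independent of $\sigma_k$,
$$\mathbb E\sum_{k\text{ inside}}S_k\le1,\qquad \mathbb E\sum_{k\text{ outside}}S_k\le y. \tag{4}$$

Let $P_v$ be the joint law of $\sigma$ and the rank of a single set with overlap $v$. That rank has mean $\omega$. For $v,v'\in[\beta/2,1-\beta]$, the chain rule therefore gives
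$$\mathrm{KL}(P_v\|P_{v'})=\mathrm{kl}(v\|v')+y\,\mathrm{kl}\Big(\frac{1-v}y\Big\|\frac{1-v'}y\Big)=O((v-v')^2). \tag{5}$$

We view a measure $\mu$ on pairs of ranks, depending on $\sigma$, as a weighted directed graph. Write $\mu^\top$ for its reversal. Call $\mu$ *symmetric* if $\mu=\mu^\top$. Call it *cyclic* if, for each $\sigma$, it is a nonnegative combination of loops, 2-cycles and directed triangles. For signed measures we use the norm
$$\|\mu\|^2=\mathbb E_\sigma\sum_{k,l}\frac{\mu(k,l)^2}{\pi(k,l)},\qquad\text{with }0/0=0.$$

**Lemma 3.** *Let $\mu\ge0$ satisfy $\Lambda=\|\mu-\pi\|^2\le1/4$. Let $\nu$ be the law of $(\sigma,\rho_1,\rho_2)$ proportional to $\Pr(d\sigma)\,\mu$. Then*
$$\mathrm{err}(K)\ge\max\Big\{\tfrac1{36}e^{-4K\Lambda},\ \tfrac16-\tfrac12\sqrt{e^{4K\Lambda}-1}\Big\},\qquad E\le\mathrm{KL}(\nu\|\pi)$$
*hold for all decoders if $\mu$ is symmetric, and for all scores if $\mu$ is cyclic.*

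*Proof.* We first show that the error under $\nu^K$ is at least $1/6$. If $\mu$ is symmetric, the two sketches are exchangeable and the error is $1/2$.

Suppose $\mu$ is cyclic. Sample $\sigma$, a cycle and a starting vertex on it, with probability proportional to $\Pr(d\sigma)$ times the weight of the cycle. Follow the cycle for six steps. The walk returns to its start, and each step together with $\sigma$ has law $\nu$.

Do this independently in all $K$ coordinates. We get sketches $Z^0,\dots,Z^6=Z^0$ for the same sequences $\sigma$, and each consecutive pair has law $\nu^K$. Either all their scores are equal, or $f(Z^s)<f(Z^{s+1})$ for some $s$. In both cases the average error over the six pairs is at least $1/6$.

Now we change measure. Put $g=\mu/\pi-1$, so that $\mathbb E_\pi g^2=\Lambda$. The total mass $1+\mathbb E_\pi g$ is at least $1/2$. Hence $\chi^2(\nu\|\pi)\le4\Lambda$ and $1+\chi^2(\nu^K\|\pi^K)\le e^{4K\Lambda}$. The first bound follows by Cauchy–Schwarz. The second follows because total variation is at most $\frac12\sqrt{\chi^2}$.

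Finally, for any event $B$ and any $\lambda>\mathrm{KL}(\nu\|\pi)$,
$$\pi^K(B)\ge e^{-K\lambda}\Big(\nu^K(B)-\nu^K\Big[\ln\frac{d\nu^K}{d\pi^K}>K\lambda\Big]\Big). \tag{6}$$
The last probability tends to zero by the law of large numbers. Taking $B$ to be the error event gives $E\le\lambda$. □

The two bounds on $\mathrm{err}(K)$ show that $E\le4\Lambda$. Together they also show that error $\delta\le1/10$ requires $K\Lambda=\Omega(\ln(1/\delta))$. It remains to find symmetric and cyclic measures close to $\pi$. Those below have $\Lambda=O(\varepsilon)$, so $\Lambda\le1/4$ under the standing assumptions.

### 4.2 Arbitrary Decoders

**Proposition 3.** *There is a symmetric measure $\mu_{\rm sym}\le\pi$ with $\|\mu_{\rm sym}-\pi\|^2=O(\varepsilon^2/\alpha+\varepsilon^2/\gamma)$.*

*Proof.* Let $Q=\min\{Q_1,Q_2\}$. Obtain $\pi_0\le\pi$ by replacing $Q_1$ and $Q_2$ with $Q$ in (3). For either $t$,
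$$\sum_l\frac{(Q_t-Q)^2}{Q_t}\le4\sum_l\big(\sqrt{Q_1}-\sqrt{Q_2}\big)^2\le4\,\mathrm{KL}\big(Q_1(k,\cdot)\,\|\,Q_2(k,\cdot)\big).$$
The right side depends only on positions after $k$, and has mean $O(\varepsilon^2)$ by (5). Since $\sum_kS_k(p_k^{10}+p_k^{01})\le1$, we get $\|\pi-\pi_0\|^2=O(\varepsilon^2)$.

To *balance* position $k$, replace both $p^{10}_k$ and $p_k^{01}$ in $\pi_0$ by their minimum, leaving $S$ and $Q$ unchanged.

- If $k$ is inside, this removes $\varepsilon S_kQ(k,l)$ from each edge $(k,l)$. The contribution to the squared norm is at most $\varepsilon^2S_k/\alpha_1$.
- If $k$ is outside, it removes $\varepsilon S_kQ(k,l)/y$ from each edge $(l,k)$. The contribution is at most $\varepsilon^2S_k/(y\gamma_2)$.

Different positions affect different edges. Let $\mu_{\rm sym}$ be the result of balancing every position. We have $\alpha_1\ge\alpha/2$ and $\gamma_2\ge\gamma/2$, so (4) gives $\|\mu_{\rm sym}-\pi_0\|^2\le2\varepsilon^2/\alpha+2\varepsilon^2/\gamma$. □

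With Lemma 3 and Proposition 2, this proves part 3 of Theorem 1.

### 4.3 Arbitrary Scores

When $\alpha$ is small, balancing the inside positions is expensive. Against a score we can keep most of the excess edges and complete each to a triangle through an earlier outside position. The two added edges are cheap because $\pi$ already gives them weight proportional to $\gamma$.

**Proposition 4.** *There is a cyclic measure $\mu$ with*
$$\|\mu-\pi\|^2=O\Big(\frac{\varepsilon^2}\gamma\ln\Big(2+\frac\gamma\alpha\Big)+\frac{\varepsilon^2}{\alpha\omega}\Big).$$

*Proof.* If $\gamma\le4\alpha$, take $\mu_{\rm sym}$. So assume $\gamma>4\alpha$, which implies $\gamma_1\ge\gamma/3$. Fix $\eta\in(0,1/8]$ and set
$$m_0=\Big\lceil\frac{y\alpha}{\eta\beta\gamma}\Big\rceil .$$
Let $N_k$ be the number of outside positions before $k$. Call an inside position *late* if $N_k\ge m_0$. Let $k(s)$ be the $s$-th inside position, and note that $S_{k(s)}\le(1-\beta)^{s-1}$.

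*Step 1: balance all but the late positions.* Call the resulting measure $\mu_0$. It equals $\mu_{\rm sym}$ plus an excess $\varepsilon S_kQ(k,l)$ on each edge $(k,l)$ with $k$ late and $l>k$.

For each $s$ we have $\Pr[N_{k(s)}<m_0]\le\Pr[N_{k(1)}<m_0]\le m_0/\omega$. The inside positions that we balance thus contribute at most $\varepsilon^2m_0/(\alpha_1\beta\omega)$. With the other estimates from Proposition 3,
$$\|\mu_0-\pi\|^2=O\Big(\frac{\varepsilon^2}{\eta\gamma}+\frac{\varepsilon^2}{\alpha\omega}\Big). \tag{7}$$

*Step 2: close the triangles.* Suppose $k=k(s)$ is late. For every outside $j<k$ and every $l>k$, give the triangle $j\to k\to l\to j$ the weight
$$\varepsilon S_kQ(k,l)/N_k .$$
Summed over $j$, the edges $(k,l)$ of these triangles are exactly the excess at $k$. Let $F_s$ be the measure formed by their other edges, $(j,k)$ and $(l,j)$. Set $F_s=0$ if $k(s)$ is not late.

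Since $p_m^{00}\le1-q_m^t$, for both values of $t$ we have
$$S_jQ_t(j,k)\ge v_2S_k,\qquad S_jQ_t(j,l)\ge(1-v_1)S_kQ(k,l).$$
Also $\mu_{\rm sym}(j,m)=\mu_{\rm sym}(m,j)=\gamma_1S_jQ(j,m)/y$ for outside $j<m$. It follows that
$$\frac{F_s(j,k)}{\mu_{\rm sym}(j,k)}\le\frac{\varepsilon y}{\gamma_1v_2N_k},\qquad \frac{F_s(l,j)}{\mu_{\rm sym}(l,j)}\le\frac{\varepsilon y}{\gamma_1(1-v_1)N_k}. \tag{8}$$
Both ratios are at most $3\eta$, because $N_k\ge m_0$ and $\varepsilon\le\alpha$. Define
$$\mu=\mu_0+H+\sum_{s\ge2}F_s,\qquad H=\tfrac12(F_1-F_1^\top).$$
This is the sum of all the triangles and the symmetric measure $\mu_{\rm sym}-\frac12(F_1+F_1^\top)$. The latter is nonnegative by (8), so $\mu$ is cyclic. (Using $H$ in place of $F_1$ saves a factor of two, which we need for Theorem 2.)

*Step 3: bound the cost.* Each of the two edge families in $F_s$ has total mass at most $\varepsilon S_{k(s)}$. By (8),
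$$\mathbb E\sum\frac{F_s^2}{\mu_{\rm sym}}\le\frac{\varepsilon^2y}{\gamma_1}\Big(\frac1{v_2}+\frac1{1-v_1}\Big)(1-\beta)^{s-1}\;\mathbb E\,\frac{[N_{k(s)}\ge m_0]}{N_{k(s)}}. \tag{9}$$
Since $\pi\ge\mu_{\rm sym}$, this bounds both $\|F_s\|^2$ and $\|F_s^\top\|^2$.

We have $\Pr[N_{k(2)}=m]=(m+1)\omega^{-2}(1-1/\omega)^m$. For $s\ge2$, the last expectation in (9) is therefore at most $2\,\mathbb E[1/(N_{k(2)}+1)]=2/\omega$. The norms decay geometrically, so
$$\Big\|\sum_{s\ge2}F_s\Big\|^2=O(\varepsilon^2/\gamma). \tag{10}$$

For $s=1$, using $\omega/m_0\le\gamma/\alpha$, that expectation is
$$\frac1\omega\sum_{m\ge m_0}\frac{(1-1/\omega)^m}m\le\frac{\ln(\gamma/\alpha)+2}\omega .$$
The measures $F_1$ and $F_1^\top$ have disjoint supports. Hence
$$\|H\|^2\le\frac{\varepsilon^2}{2\gamma_1}\Big(\frac1{v_2}+\frac1{1-v_1}\Big)\Big(\ln\frac\gamma\alpha+2\Big). \tag{11}$$
Take $\eta=1/8$ and combine (7), (10) and (11). □

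With Lemma 3 and Proposition 1, this proves part 2 of Theorem 1.

*Proof of Theorem 2.* Proposition 1 gives one direction. For the other, use the measure $\mu$ above with $\eta$ fixed. Write
$$g=\mu/\pi-1=g_1+g_2,\qquad g_1=H/\pi .$$
By (8), $|g_1|\le2\eta$. By (7), (10) and $\omega\ge\gamma/\alpha$, we have $\mathbb E_\pi g_2^2=O(\varepsilon^2/(\eta\gamma))$. Since $2\gamma_1=\gamma-\varepsilon=(1-o(1))\gamma$ and $\varepsilon\to0$, (11) gives
$$\mathbb E_\pi g^2\le(1+o(1))\,\frac{\varepsilon^2\ln(\gamma/\alpha)}{v_2(1-v_2)\gamma}=o(1).$$

Let $\phi(x)=(1+x)\ln(1+x)-x$, and let $Z=1+\mathbb E_\pi g=1+o(1)$. As $Z\ln Z\ge Z-1$, we have $\mathrm{KL}(\nu\|\pi)\le\mathbb E_\pi\phi(g)/Z$.

Where $g\ge-4\eta$, Taylor's theorem gives $\phi(g)\le g^2/(2-8\eta)$. Elsewhere $|g|\le2|g_2|$, so $\phi(g)\le g^2\le4g_2^2$. By Lemma 3,
$$E_{\rm score}\le\frac{1+o(1)}{2-8\eta}\cdot\frac{\varepsilon^2\ln(\gamma/\alpha)}{v_2(1-v_2)\gamma}.$$
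Let $\eta\to0$. □

### 4.4 The Classical, Minner and Maximum Likelihood Estimators

*Proof of part 1 of Theorem 1.*

*The classical estimator.* One permutation contributes a difference in $\{-1,0,1\}$. Let $p_\pm$ be the probabilities of $\pm1$. Then $p_+-p_-$ is the gap in Jaccard similarity, which lies in $[\varepsilon/2,2\varepsilon]$. Also $p_++p_-\le\alpha+\gamma$.

The difference is $+1$ if the first element of $X\cup Y_1\cup Y_2$ is in $(X\cap Y_1)\setminus Y_2$. It is also $+1$ if that element is in $Y_2\setminus(X\cup Y_1)$ and the first element of $X\cup Y_1$ is in $X\cap Y_1$. So $p_+\ge\alpha_1/3+\beta\gamma_2/6=\Omega(\alpha+\gamma)$. By Cramér's theorem the exponent is
$$-\ln\big(1-(\sqrt{p_+}-\sqrt{p_-})^2\big)=\Theta(\varepsilon^2/(\alpha+\gamma)).$$

*Functions of the three sums.* Work in the limit model, and let $p=\Pr[\rho_2<\rho_1]\ge(\alpha+\gamma)/4$. If $\varepsilon/p>\beta/4$, then $\alpha$ and $\gamma$ are both $\Theta(\varepsilon)$, and part 3 gives the claim for every decoder. So assume $\varepsilon/p\le\beta/4$.

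Define $\nu$ as follows. Generate labels as usual, but if $\rho_2<\rho_1$, continue $Y_1$ after position $\rho_2$ as though its overlap were $v_1-\varepsilon/p$. By (5), $\mathrm{KL}(\nu\|\pi)=O(\varepsilon^2/p)$.

Under $P_v$, one permutation contributes $(v,1-v,\omega)$ to $(C,M,R)$ in expectation. Under $\nu$, both candidates therefore have mean $(v_2,1-v_2,\omega)$. The difference of their sums is a random walk on $\mathbb Z^3$ whose steps have mean zero and finite variance. By the local limit theorem [14], such a walk is at the origin at time $K$ with probability at least $cK^{-3/2}$, for some $c>0$ and infinitely many $K$. On that event every function of the sums ties, and errs with probability $1/2$.

The log-likelihood ratio of one permutation is $O(\rho_1)$, and $\rho_1$ has a geometric tail. The subtracted probability in (6) is thus exponentially small, and (6) gives $E\le\mathrm{KL}(\nu\|\pi)=O(\varepsilon^2/(\alpha+\gamma))$.

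*The MLE.* For fixed observations and $n\to\infty$, the likelihood of [1] converges uniformly in $v$ to that of $P_v^K$. Up to an additive constant, the logarithm of the limit is
$$C\ln v+(K-C+M)\ln(1-v)+(R-K-M)\ln(y-1+v).$$
This is strictly concave, so the MLE converges to its maximizer. If $(C,M,R)/K\to(v,1-v,\omega)$ with $0<v<1$, the maximizer tends to $v$.

Define $\nu$ as before, but with the shift $2\varepsilon/p$. The estimates for $Y_1$ and $Y_2$ then converge in probability to $v_2-\varepsilon$ and $v_2$. So the MLE errs with $\nu^K$-probability tending to one, and (6) again gives $E=O(\varepsilon^2/p)$. □

## 5 IMPLEMENTATION DETAILS

Duels need not be transitive, but a search does not need them to be.

**Algorithm 1.** Search a database of $N$ sketches.

1. Compute $k_1,\dots,k_K$ for the query, and make the first sketch the champion.
2. For each remaining sketch, run a duel against the champion and keep the winner.
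3. Return the champion.

After the query is hashed, this takes time $O(NK)$. It returns the nearest set whenever that set wins all its duels.

Suppose all sets have equal size and $Y_1$ is the unique nearest one. Let $\varepsilon_{(t)},\alpha_{(t)},\gamma_{(t)}$ be the parameters of the pair $(Y_1,Y_t)$. By Proposition 2, recall@1 is at least
$$1-4\sum_{t=2}^N\exp\Big(-\frac{K\varepsilon_{(t)}^2}{96}\Big(\frac1{\alpha_{(t)}}+\frac1{\gamma_{(t)}}\Big)\Big).$$
If all gaps are at least $\varepsilon$ and all $\alpha_{(t)}=O(\varepsilon)$, then $K=O(\varepsilon^{-1}\log(N/\delta))$ suffices for recall $1-\delta$.

The rank-weighted score fits into an ordinary scan. With $\theta=0$ and $V=1$, its analysis uses $\alpha$ and $\gamma$ only as upper bounds, so one table of weights serves all competitors. On the same databases, $K=O(\log(N/\delta)/(\varepsilon^2\log(1/\varepsilon)))$ suffices.

## 6 CONCLUSION

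Under our assumptions, the estimators of [1] improve the recall exponent by at most a constant factor. Unbounded gains are available from the same stored data. When the candidates differ mainly outside the query and the universe is sparse, separate scoring gains a factor $\Theta(\log(2+\gamma/\alpha))$, and direct comparison gains $\Theta(\gamma/\alpha)$.

We have not run experiments. Our lower bounds let $n$ grow before $K$, so they do not cover sketches as long as the sets themselves.

## 7 OPEN PROBLEMS

1. What are the three exponents for sets of unequal size?
2. What happens when $K$ is comparable to $n$?
3. With $N$ competitors of the same profile and constant failure probability, must every score pay the factor $\log N$ from the union bound?
4. The use of a prior on tokens is proposed in [1]. Our worst-case bounds give a score no such knowledge. How much of the gap to the duel can a prior learned from the sketches close?
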